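\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\setlist[enumerate]{label=(\roman*)}
\allowdisplaybreaks

\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\RR}{\mathbb R}
\newcommand{\xx}{\mathcal X}
\newcommand{\ii}{\mathcal I}
\newcommand{\cc}{\mathcal C}
\newcommand{\kk}{\mathcal K}
\newcommand{\xl}{X_{t_{i-1}^n}}
\newcommand{\xr}{X_{t_i^n}}
\newcommand{\toP}{\overset{\mathcal P}{\longrightarrow}}
\newcommand{\toS}{\overset{\mathcal D_{st}}{\longrightarrow}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\lam}{lam}
\DeclareMathOperator{\re}{Re}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
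\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{Efficient Estimation for Multivariate Diffusions with Rough
Coefficients Sampled at High Frequency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A diffusion in $\RR^d$ is observed at high frequency over a fixed time
interval, and its diffusion matrix depends on an unknown vector parameter.
Jakobsen and S\o rensen proved that approximate martingale estimating
functions give consistent and asymptotically mixed normal estimators when
$d=1$ and the coefficients have six derivatives in the state variable. We
obtain these conclusions without any such derivative. The drift is only
measurable. The diffusion matrix is only measurable if $d\le2$, and continuous
or of vanishing mean oscillation if $d\ge3$. In the same generality we prove
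local asymptotic mixed normality and construct an efficient estimating
function that does not involve the drift. The distinction between the
dimensions is sharp. For each $d\ge3$ we give a uniformly elliptic model, with
a single point of discontinuity and bounded formal Fisher information, in
which $n$ observations separate parameter values at distance $\exp(-n^{1/5})$.
\end{abstract}

\section{Introduction}

Diffusions whose volatility changes abruptly across the state space are used
to model transport in heterogeneous media and prices with several regimes; see
the references in \citet{LP}. The statistical theory of discretely observed
diffusions, however, mostly assumes smooth coefficients, because its main
tools are It\^o--Taylor expansions and Malliavin calculus. This paper asks
whether smoothness is needed for efficient estimation.

\medskip
We consider the $d$-dimensional equation
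\begin{equation}\label{sde}
dX_t=a(X_t)\,dt+b(X_t;\theta)\,dW_t ,
\end{equation}
with an unknown parameter $\theta\in\RR^k$ and diffusion matrix $c=bb^*$, where
$*$ denotes transposition. The process is observed at the times $t_i^n=i/n$,
$i=0,\dots,n$, and $n\to\infty$. For coefficients that are differentiable in
the state variable, \citet{Dohnal} for $d=1$ and \citet{Gobet} for general $d$
proved local asymptotic mixed normality (LAMN), with rate $\sqrt n$ and random
information matrix
\begin{equation}\label{info}
\ii(\theta)_{jl}=\frac12\int_0^1
\tr\big(c^{-1}\,\partial_{\theta_j}c\;c^{-1}\,\partial_{\theta_l}c\big)
(X_s;\theta)\,ds .
\end{equation}
The Gaussian contrast of \citet{GCJ} attains the resulting bound; see also
\citet{UY} and \citet[Section 5.1]{JacSor}.

\medskip
Our starting point is the main theorem of \citet[Theorem 3.2]{JS}. It concerns
the roots of approximate martingale estimating functions
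\begin{equation}\label{Gn}
G_n(\theta)=\sum_{i=1}^n g(\Delta_n,\xr,\xl;\theta),\qquad \Delta_n=1/n,
\end{equation}
and gives existence, eventual uniqueness, a mixed normal limit, and a standard
normal limit after studentisation. It assumes that $d=k=1$, that $a$ and $b$
are globally Lipschitz with six derivatives in the state variable, and that
$g$ has eight derivatives in its second argument. The same framework has been
developed for ergodic diffusions by \citet{Sor24} and for jump-diffusions by
\citet{JS19}. \citet{FO} extended LAMN to hypoelliptic models, and
\citet{Nguyen} treated the exact maximum likelihood estimator of a multivariate
ergodic diffusion. All of these works differentiate the diffusion coefficient
in the state variable. For a scalar coefficient with two values, \citet{LP}
proved stable limit theorems for variants of realised volatility, and found
that the discontinuity can produce an asymptotic bias given by a local time.

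\medskip
We prove three results. The coefficients are assumed locally bounded, and $c$
locally uniformly elliptic and differentiable in $\theta$. First, the theorem
of Jakobsen and S\o rensen holds for all $d$ and $k$, with $a$ and $g$ merely
measurable in the state variables (Theorem \ref{main}). The matrix $c$ is also
merely measurable if $d\le2$. If $d\ge3$, it is of vanishing mean oscillation,
which includes every continuous $c$. Second, under the same conditions LAMN
holds with the information \eqref{info}, and a quadratic estimating function
attains the bound (Theorem \ref{lamn} and Corollary \ref{eff}). Third, for
every $d\ge3$ there is a measurable $c$ for which LAMN fails at every
polynomial rate $n^\alpha$, $\alpha\geq1/2$ (Theorem \ref{counter}). Thus
\emph{measurability of the diffusion matrix suffices for the classical
efficiency theory if and only if $d\le2$}. The case $d=1$ is included, but the
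main difficulty is $d\ge2$, where scale functions, local times and
reversibility are not available. We know of no earlier LAMN or efficiency
result for measurable planar coefficients or for general continuous ones.

\medskip
The positive results rest on an estimate for the Hellinger distance between
two transition densities, which is linear in the uniform distance between the
coefficients (Proposition \ref{kernel}). We expand the density in a power
series in the coefficients, by standard perturbation theory for analytic
semigroups \citep{Lunardi}. We then use its positivity, as in the inequality
of \citet{Glaeser}, so no lower bound for the density is needed. The passage
from Hellinger differentiability to the likelihood expansion is due to Le Cam
and to \citet{Jeg}; see \citet{LY} and \citet{FO}. \citet{Wang} earlier used
parabolic equations to differentiate transition densities with respect to the
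drift, for low frequency data. The counterexample uses laminates of Hessians,
as in \citet{MS} and \citet{CFM}. It is inspired by the examples of
non-uniqueness in law of \citet{Nad} and \citet{Saf}, although in our example
the law is unique.

\medskip
Section \ref{prelim} fixes the notation and assumptions. Section \ref{results}
contains the positive results and Section \ref{example} the counterexample.
The proofs are in Section \ref{proofs}, and the analytic estimates are in
Appendix \ref{aux}.

\section{Preliminaries}\label{prelim}

\subsection{Model and Observations}

Let $\xx\subseteq\RR^d$ and $\Theta\subseteq\RR^k$ be open. Let $X$ be the
coordinate process on $\Omega=C([0,1],\xx)$, with its right-continuous
filtration $(\mathcal F_t)$. Write $\PP_{\theta,x}$ for the law of the weak
solution of \eqref{sde} started at $x$, and
$\PP_\theta=\int\PP_{\theta,x}\,\mu(dx)$ for an arbitrary fixed initial law
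$\mu$. The law of $(X_{t_0^n},\dots,X_{t_n^n})$ is $\PP_\theta^n$, and the
rescaled increments are
\[
Z_i^n=\sqrt n\,(\xr-\xl).
\]
The true parameter is $\theta_0$. The symbols $\toP$ and $\toS$ denote
convergence in probability and stable convergence under $\PP_{\theta_0}$, and
$Z$ is a standard normal vector independent of $X$. The letter $C$ denotes
positive constants that do not depend on $n$, and ``a.e.'' refers to Lebesgue
measure.

Let $\phi(z,x;\theta)$ be the density of $\mathcal N(0,c(x;\theta))$ at $z$. Its
score $\ell=\partial_\theta\log\phi$ is the column vector with entries
\[
\ell_j=\tfrac12\tr\big[c^{-1}\,\partial_{\theta_j}c\;c^{-1}(zz^*-c)\big].
\]
For a function $F(z,x)$ put
\[
\Gamma(F)=\int_0^1\!\!\int F(z,X_s)\,\phi(z,X_s;\theta_0)\,dz\,ds .
\]
An omitted parameter argument equals $\theta_0$ unless the context says
otherwise. For example, $\ii=\Gamma(\ell\ell^*)$.

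\subsection{Approximate Martingale Estimating Functions}

For each $n$, let $g(\Delta_n,y,x;\theta)\in\RR^k$ be Borel in $(y,x)$ and
continuously differentiable in $\theta$. A \emph{$G_n$-estimator} is a
measurable choice of a root of \eqref{Gn}, with the value $\infty$ when there
is no root. Our conditions are imposed on the rescaled function
\[
\psi_n(z,x;\theta)=n\,g\big(\Delta_n,x+z/\sqrt n,x;\theta\big)
\quad\text{if }|z|\le n^{1/4}\text{ and }x+z/\sqrt n\in\xx ,
\]
with $\psi_n=0$ otherwise.

\begin{definition}
Let $F_n$ and $F$ be Borel functions on $\RR^d\times\xx\times\Theta$ that are
continuous in $\theta$. We write $F_n\Rightarrow F$ if the following holds for
all compact $S\subset\xx$ and $K\subset\Theta$. For all large $n$,
$|F_n|+|F|\le C(1+|z|)^C$ on $\RR^d\times S\times K$, and
$\sup_{\theta\in K}|F_n-F|\to0$ for a.e.\ $(z,x)$.
\end{definition}

\subsection{Assumptions}

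For a bounded Borel function $f$ on $\RR^d$, let
\[
\omega_f(r)=\sup_B\,|B|^{-2}\int_B\!\int_B|f(y)-f(z)|\,dy\,dz ,
\]
where $B$ runs through the balls of radius at most $r$. The function has
\emph{vanishing mean oscillation} (VMO) if $\omega_f(0+)=0$.

\begin{assumption}\label{assX}\leavevmode
\begin{enumerate}
\item The drift $a$ is Borel and locally bounded. The matrix $c(x;\theta)$ is
positive definite, Borel in $x$ and continuously differentiable in $\theta$.
The functions $c$, $c^{-1}$ and $\partial_\theta c$ are bounded on compact
subsets of $\xx\times\Theta$.
\item For all $\theta$ and all starting points, solutions of \eqref{sde} stay
in $\xx$ during $[0,1]$.
\item If $d\ge3$, then $\chi\,c(\cdot;\theta)$ is VMO for all
$\theta\in\Theta$ and $\chi\in C_c^\infty(\xx)$.
\end{enumerate}
\end{assumption}

Condition (iii) holds if $c$ is continuous in $x$. No regularity in $x$ is
required of $\partial_\theta c$.

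\begin{assumption}\label{assg}
There is a function $\psi(z,x;\theta)$, continuously differentiable in
$\theta$, with the following properties.
\begin{enumerate}
\item $\psi_n\Rightarrow\psi$ and
$\partial_\theta\psi_n\Rightarrow\partial_\theta\psi$.
\item For each $\theta$,
$\int\psi(z,x;\theta)\,z^*\phi(z,x;\theta)\,dz=0$ for a.e.\ $x$.
\item For each $\theta$, the functions
\[
e_n(x;\theta)=\sqrt n\,\EE_{\theta,x}\,\psi_n(Z_1^n,x;\theta)
\]
tend to $0$ for a.e.\ $x$, and
$\limsup_n\|e_n(\cdot;\theta)\|_{L^\infty(S)}<\infty$ for compact
$S\subset\xx$.
\end{enumerate}
\end{assumption}

Conditions (i) and (ii) take the place of smoothness of $g$ and of Jacobsen's
condition $\partial_yg(0,x,x;\theta)=0$. Condition (iii) is the approximate
martingale property. It allows a conditional mean of order
$o(\Delta_n^{3/2})$, where \citet{JS} require $O(\Delta_n^2)$.

\subsection{Truncated Models}\label{trunc}

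Fix compact sets $S_m\uparrow\xx$ with $S_m\subset\operatorname{int}S_{m+1}$.
Choose $\chi_m\in C_c^\infty(\xx)$ with values in $[0,1]$ and $\chi_m=1$ on
$S_{m+1}$. The \emph{$m$th truncated model} is the diffusion on $\RR^d$ with
coefficients
\[
a^m=\chi_ma,\qquad c^m=\chi_mc+(1-\chi_m)I .
\]
Its martingale problem is well posed by Proposition \ref{kernel}. By
localisation \citep[Theorem 10.1.1]{SV}, any solution of \eqref{sde} has the
same law as the truncated diffusion until it leaves
$\operatorname{int}S_{m+1}$. Hence $\PP_{\theta,x}$ is unique and Markov, and
the two models agree on the event
\[
\Omega_m=\{X_t\in S_m\text{ for all }t\le1\},\qquad\Omega_m\uparrow\Omega .
\]
By the exponential martingale inequality, their transition kernels $\Pi$ and
$\Pi^m$ over one time step satisfy
\begin{equation}\label{tv}
\sup_{x\in S_m,\,\theta\in K}
\|\Pi_\theta(x,\cdot)-\Pi^m_\theta(x,\cdot)\|_{TV}\le Ce^{-n/C}
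\end{equation}
for compact $K\subset\Theta$.

\section{Main Results}\label{results}

\subsection{Main Theorem}

Define the random functions
\[
A(\theta)=\Gamma\big(\psi(\theta)\big),\qquad
B(\theta)=\partial_\theta A(\theta)=\Gamma\big(\partial_\theta\psi(\theta)\big),
\qquad \Sigma(\theta)=\Gamma\big(\psi(\theta)\psi(\theta)^*\big).
\]

\begin{theorem}\label{main}
Suppose that Assumptions \ref{assX} and \ref{assg} hold and that
$B=B(\theta_0)$ is almost surely invertible.
\begin{enumerate}
\item A consistent $G_n$-estimator $\hat\theta_n$ exists, and any two agree
with probability tending to one. Suppose also that $\theta_0$ is almost surely
the only zero of $A$ in a compact set $K$. Then every $G_n$-estimator
$\tilde\theta_n$ with $\PP_{\theta_0}(\tilde\theta_n\in K)\to1$ satisfies
$\PP_{\theta_0}(\tilde\theta_n\ne\hat\theta_n)\to0$.
\item Every consistent $G_n$-estimator satisfies
\[
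\sqrt n\,(\hat\theta_n-\theta_0)\toS V^{1/2}Z,\qquad
V=B^{-1}\Sigma\,(B^{-1})^* .
\]
Moreover, $\ii$ is almost surely positive definite and $V\ge\ii^{-1}$.
\item Let $\widehat V_n=\widehat B_n^{-1}\widehat\Sigma_n(\widehat B_n^{-1})^*$,
where
\[
\widehat B_n=\partial_\theta G_n(\hat\theta_n),\qquad
\widehat\Sigma_n=n\sum_{i=1}^n(gg^*)(\Delta_n,\xr,\xl;\hat\theta_n).
\]
Then $\widehat V_n\toP V$ and
$\sqrt n\,\widehat V_n^{-1/2}(\hat\theta_n-\theta_0)\toS Z$.
\end{enumerate}
\end{theorem}

\begin{remark}
Theorem \ref{main} contains Theorem 3.2 of \citet{JS}. Under their assumptions,
their Lemma 2.7 gives $g=0$ and $\partial_tg=-\frac12b^2\partial_y^2g$ at
$(0,x,x;\theta)$. Taylor's formula and Jacobsen's condition then give
Assumption \ref{assg}(i) with
\[
\psi(z,x;\theta)=\tfrac12\,\partial_y^2g(0,x,x;\theta)
\big(z^2-b^2(x;\theta)\big).
\]
This function is even in $z$, so (ii) holds. By their Lemma A.4 and Corollary
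A.5, the cut-off at $|z|=n^{1/4}$ changes the conditional mean by less than any
power of $\Delta_n$. Hence $e_n=O(n^{-1/2})$ on compact sets, which gives
(iii). Their Assumption 3.1 implies our conditions on $A$ and $B$, and $V$ is
the square of their $W(\theta_0)$.
\end{remark}

\subsection{Efficiency}

For rough coefficients it is not obvious that any useful function satisfies
Assumption \ref{assg}. We use a quadratic estimating function, a classical
type reviewed in \citet{Sor12}, and centre it in the model without drift. Let
$m(x)$ be the least $m$ with $x\in S_m$, and put
\[
v(t,x;\theta)=\EE\,(Y_t-x)(Y_t-x)^*,
\]
where $Y$ starts at $x$ and has drift zero and diffusion matrix
$c^{m(x)}(\cdot;\theta)$. Define $\bar g$ by
\begin{equation}\label{gbar}
\bar g_j(t,y,x;\theta)=\tfrac12\tr\Big[
\big(c^{-1}\,\partial_{\theta_j}c\;c^{-1}\big)(x;\theta)\,
\big\{(y-x)(y-x)^*-v(t,x;\theta)\big\}\Big],
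\end{equation}
and let $\bar G_n$ be the corresponding sum \eqref{Gn}. It does not involve
$a$, so the drift may be unknown. In general $v$ must be computed numerically.

\begin{proposition}\label{exist}
Under Assumption \ref{assX}, the function $\bar g$ satisfies
$\psi_n\Rightarrow\ell$ and conditions (ii) and (iii) of Assumption
\ref{assg}. If $c$ is also twice continuously differentiable in $\theta$, with
$\partial_\theta^2c$ locally bounded, then $\bar g$ satisfies all of Assumption
\ref{assg}.
\end{proposition}

\begin{theorem}\label{lamn}
Suppose that Assumption \ref{assX} holds, and put
$U_n=\sqrt n\,\bar G_n(\theta_0)$. Then $U_n\toS\ii^{1/2}Z$, and whenever
$u_n\to u$ in $\RR^k$,
\begin{equation}\label{expansion}
\log\frac{d\PP^n_{\theta_0+u_n/\sqrt n}}{d\PP^n_{\theta_0}}
=u^*U_n-\tfrac12\,u^*\ii\,u+o_P(1).
\end{equation}
The Riemann sums of \eqref{info} over the observation times converge in
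probability to $\ii$. Thus the model is LAMN at $\theta_0$ if $\ii$ is almost
surely positive definite.
\end{theorem}

The likelihood ratio in \eqref{expansion} is the density of the absolutely
continuous part. By the convolution theorem of \citet{Jeg}, $\ii^{-1/2}Z$ is
then the best limit that a regular estimator can have. We call an estimator
with this limit \emph{efficient}.

\begin{corollary}\label{eff}
Suppose that Assumption \ref{assX} holds and that $\ii$ is almost surely
positive definite. If $g$ satisfies Assumption \ref{assg} with
$\psi=M_\theta\ell$ for invertible matrices $M_\theta$, then consistent
$G_n$-estimators exist and are efficient. Under the additional condition of
Proposition \ref{exist} this applies to $\bar g$, and then
$\sqrt n(\hat\theta_n-\theta_0)=\ii^{-1}U_n+o_P(1)$.
\end{corollary}

\begin{remark}
A consistent root can be selected from the data. Let $K\ni\theta_0$ be compact.
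Suppose that, almost surely, no other $\theta\in K$ has
$c(X_s;\theta)=c(X_s;\theta_0)$ for a.e.\ $s$. By Lemma \ref{lln},
$n^{-1}\sum_i\log\phi(Z_i^n,\xl;\theta)$ converges uniformly on $K$ to a
continuous function whose only maximiser is $\theta_0$. A maximiser of the sum
is therefore consistent. Under the assumptions of Theorem \ref{main}, so is a
root of $G_n$ nearest to it.
\end{remark}

\section{A Counterexample in Dimension Three and Higher}\label{example}

For $d\ge3$ a measurable diffusion matrix need not determine the law of the
process \citep{Nad}. The next theorem shows that Assumption \ref{assX}(iii)
cannot be dropped from Theorem \ref{lamn} even when the law is determined.

\begin{theorem}\label{counter}
Let $d\ge3$, $\xx=\RR^d$, $\Theta=(-1,1)$, $a=0$ and $X_0=0$. There is a
diagonal diffusion matrix $c(x;\theta)$ with the following properties.
\begin{enumerate}
\item It is infinitely differentiable for $x\ne0$. The functions $c$, $c^{-1}$
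and $\partial_\theta^jc$, $j\ge1$, are bounded on $\RR^d\times\Theta$. The
solution of \eqref{sde} is unique in law, and $\frac12\le\ii(\theta)\le C$.
\item If $\exp(-n^{1/5})\le\theta_n\le n^{-1/4}$ for large $n$, then there are
sets $R_n$ with $\PP_0^n(R_n)\to0$ and $\PP_{\theta_n}^n(R_n)\to1$.
\end{enumerate}
\end{theorem}

LAMN implies contiguity of the local alternatives. It therefore fails at
$\theta_0=0$ for the rate $\sqrt n$ and for every faster polynomial rate. The
theorem does not say that VMO is necessary in each individual model.

The idea is that a finely layered medium behaves on larger scales like a
homogeneous one. With three directions available, a suitable combination of
layerings multiplies a small anisotropy by a factor greater than one, while the
constituent matrices stay in a fixed finite family. We repeat this combination
$N$ times in the $N$th of a sequence of shells around the origin. An
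exponentially small $\theta$ then changes the realised variances in a suitable
shell by a fixed amount.

\section{Proofs}\label{proofs}

Section \ref{pfmain} states three main lemmas and derives the results of
Section \ref{results} from them. The lemmas are proved in Section \ref{pflem},
and Theorem \ref{counter} in Section \ref{pfcounter}.

\subsection{Proofs of the Main Results}\label{pfmain}

Assumption \ref{assX} is in force in Sections \ref{pfmain} and \ref{pflem}. Put
\[
p=\max(2,d),\qquad p'=\frac p{p-1},\qquad\rho(z)=\exp\sqrt{1+|z|^2},
\]
and let $E$ be the space of functions on $\RR^d$ with
$\|q\|_E=\|\rho q\|_{p'}<\infty$. H\"older's inequality gives
\begin{equation}\label{holder}
\int|fq|\,dz\le\|f/\rho\|_p\,\|q\|_E .
\end{equation}
So the norm of $E$ controls all moments. Also, a bounded subset of $E$ is
uniformly integrable and has uniformly small tails.

In a given truncated model, $q_n(z,x;\theta)$ denotes the density of $Z_1^n$
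given $X_0=x$, and $q_n^0$ denotes the same density when the drift is replaced
by zero. In such a model we omit the superscript $m$, and $\phi$, $\ell$ and
$\Gamma$ refer to its coefficients.

\begin{lemma}\label{dens}
In each truncated model these densities exist and can be chosen Borel in
$(z,x)$. Let $K\subset\Theta$ be compact.
\begin{enumerate}
\item The map $\theta\mapsto q_n(\cdot,x;\theta)\in E$ is continuously
differentiable. Both $q_n$ and $\partial_\theta q_n$ are bounded in $E$,
uniformly in $n$, $x$ and $\theta\in K$. For a.e.\ $x$ they converge in $E$ to
$\phi$ and $\partial_\theta\phi$, uniformly in $\theta\in K$. The same holds
for $q_n^0$.
\item For each $\theta$, $\sqrt n\,(q_n-q_n^0)$ is bounded in $E$ uniformly in
$n$ and $x$. For a.e.\ $x$ it converges in $E$ to
$z^*c^{-1}(x;\theta)a(x)\,\phi$.
\item Let $u_n\to u$ and $\theta_n=\theta_0+u_n/\sqrt n$. Then
\[
H_n=2\sqrt n\,\Big(\sqrt{q_n(\cdot,x;\theta_n)}-\sqrt{q_n(\cdot,x;\theta_0)}\Big)
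\]
is bounded in $L^2(dz)$ uniformly in $x$ and large $n$. For a.e.\ $x$ it
converges in $L^2(dz)$ to $u^*\ell\sqrt\phi$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lln}\leavevmode
\begin{enumerate}
\item In each truncated model, $X_t$ has a density for $t>0$. If $f_n$ and $f$
are Borel, the $f_n$ are uniformly bounded and $f_n\to f$ a.e., then for
$t\le1$,
\[
\frac1n\sum_{i\le nt}f_n(\xl)\toP\int_0^tf(X_s)\,ds .
\]
\item In the original model, if $F_n\Rightarrow F$ and $K\subset\Theta$ is
compact, then
\[
\sup_{\theta\in K}\Big|\frac1n\sum_{i=1}^nF_n(Z_i^n,\xl;\theta)
-\Gamma\big(F(\theta)\big)\Big|\toP0 .
\]
\end{enumerate}
\end{lemma}

\begin{lemma}\label{clt}
Consider a truncated model. Let $\xi_n(z,x)$ and $\xi(z,x)$ be vector-valued
Borel functions. Suppose that $\xi_n\sqrt{q_n}$ is bounded in $L^2(dz)$
uniformly in $x$ and large $n$, and converges in $L^2(dz)$ to $\xi\sqrt\phi$
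for a.e.\ $x$. Put $\xi_i^n=n^{-1/2}\xi_n(Z_i^n,\xl)$.
\begin{enumerate}
\item $\max_i|\xi_i^n|\toP0$ and $\sum_i|\xi_i^n|^2\toP\Gamma(|\xi|^2)$.
\item If $\int\xi_nq_n\,dz=0$ for all $x$ and $\int\xi z^*\phi\,dz=0$ for a.e.\
$x$, then $\sum_i\xi_i^n\toS\Gamma(\xi\xi^*)^{1/2}Z$. In particular, the sum
tends to zero in probability if $\xi=0$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem \ref{main}]
The paths of $X$ are H\"older continuous of every order below $1/2$. Hence,
with probability tending to one, $\max_i|Z_i^n|\le n^{1/4}$, and then
$G_n(\theta)=n^{-1}\sum_i\psi_n(Z_i^n,\xl;\theta)$ for all $\theta$. Apply
Lemma \ref{lln}(ii) to $\psi_n$, $\partial_\theta\psi_n$ and $\psi_n\psi_n^*$.
This gives
\begin{equation}\label{unif}
G_n\toP A,\qquad\partial_\theta G_n\toP B,\qquad n\sum_igg^*\toP\Sigma ,
\end{equation}
uniformly on compact subsets of $\Theta$. The limits are continuous in $\theta$
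by dominated convergence.

Fix $m$ and work in the $m$th truncated model. For $x\in S_m$ put
$\bar\psi_n=\int\psi_nq_n\,dz$. Since $|\psi_n|\le Cn^C$, \eqref{tv} gives, for
each $\theta$,
\begin{equation}\label{bias}
\sup_{x\in S_m}\big|\sqrt n\,\bar\psi_n(x;\theta)-e_n(x;\theta)\big|\to0 .
\end{equation}
By Lemma \ref{dens}(i), $\bar\psi_n$ is bounded and tends a.e.\ to
$\int\psi\phi\,dz$. This limit is therefore zero for each $\theta$ and a.e.\
$x$. By continuity the exceptional set can be taken independent of $\theta$.
Differentiating in $\theta$, and recalling that $m$ is arbitrary, we obtain
\begin{equation}\label{AB}
A(\theta_0)=0,\qquad B=-\Gamma(\psi\ell^*)\qquad\text{almost surely.}
\end{equation}

Now take $\theta=\theta_0$. For a.e.\ $x\in S_m$,
\[
\int\big|\psi_n\sqrt{q_n}-\psi\sqrt\phi\big|^2dz
\le2\int|\psi_n|^2|q_n-\phi|\,dz+2\int|\psi_n-\psi|^2\phi\,dz\to0 .
\]
So Lemma \ref{clt}(ii) applies to $\xi_n=1_{S_m}(x)(\psi_n-\bar\psi_n)$ and
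$\xi=1_{S_m}(x)\psi$. Furthermore,
\begin{equation}\label{centre}
\frac1{\sqrt n}\sum_{i=1}^n(1_{S_m}\bar\psi_n)(\xl)\toP0 .
\end{equation}
Indeed, the term $i=1$ is $O(n^{-1/2})$. In the other terms $\bar\psi_n$ may be
changed on a null set, so \eqref{bias}, Assumption \ref{assg}(iii) and Lemma
\ref{lln}(i) apply. The two models agree on $\Omega_m$, and
$\Omega_m\uparrow\Omega$. Hence, in the original model,
\begin{equation}\label{Gclt}
\sqrt n\,G_n(\theta_0)\toS\Sigma^{1/2}Z .
\end{equation}
Neither $\partial_\theta\psi_n$ nor the invertibility of $B$ was used to prove
\eqref{centre} and \eqref{Gclt}.

We have shown that $G_n(\theta_0)\toP0=A(\theta_0)$, and that
$\partial_\theta G_n$ converges uniformly near $\theta_0$ to
$\partial_\theta A$, which is almost surely invertible at $\theta_0$. Under
these conditions, Theorem 2.5 of \citet{JacSor} states that a consistent
$G_n$-estimator exists and that any two agree with probability tending to one.
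If $\theta_0$ is the only zero of $A$ in $K$, then $|A|$ is almost surely
bounded away from zero on
$\{\theta\in K:|\theta-\theta_0|\ge\varepsilon\}$. By \eqref{unif},
$\tilde\theta_n$ is then consistent. This proves (i).

The integral form of the mean value theorem and \eqref{unif} give
\begin{equation}\label{linear}
\sqrt n\,(\hat\theta_n-\theta_0)=-B^{-1}\sqrt n\,G_n(\theta_0)+o_P(1),
\end{equation}
so the limit in (ii) follows from \eqref{Gclt}. By \eqref{AB}, the matrix
$\left(\begin{smallmatrix}\Sigma&-B\\-B^*&\ii\end{smallmatrix}\right)$ is
positive semidefinite. Since $B$ is invertible, $\Sigma$ and $\ii$ are positive
definite and $\Sigma\ge B\ii^{-1}B^*$. Hence $V\ge\ii^{-1}$. Finally,
$\widehat V_n\toP V$ by \eqref{unif}, and (iii) follows because the convergence
in (ii) is stable.
\end{proof}

\begin{proof}[Proof of Proposition \ref{exist}]
The function $m(x)$ takes finitely many values on a compact set. We may thus
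fix $m$ and consider the points with $m(x)=m$. For these,
$n\,v(\Delta_n,x;\theta)=\int zz^*q_n^0\,dz$ in the $m$th truncated model. By
Lemma \ref{dens}(i) and \eqref{holder}, $nv\Rightarrow c$ and
$n\,\partial_\theta v\Rightarrow\partial_\theta c$. This gives
$\psi_n\Rightarrow\ell$, and also
$\partial_\theta\psi_n\Rightarrow\partial_\theta\ell$ under the additional
condition. Condition (ii) holds because $\ell$ is even in $z$.

Without the cut-off at $|z|=n^{1/4}$, the integral $\int\psi_nq_n^0\,dz$ would
vanish. By \eqref{holder} it is therefore $O(1/n)$. Together with \eqref{tv}
this gives, uniformly in $x$,
\[
e_n(x;\theta)=\int\psi_n\,\sqrt n\,(q_n-q_n^0)\,dz+O(n^{-1/2}).
\]
By Lemma \ref{dens}(ii) the integral is bounded, and for a.e.\ $x$ it tends to
$\int\ell\,z^*c^{-1}a\,\phi\,dz=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lamn}]
The limit of $U_n$ follows from Proposition \ref{exist} and \eqref{Gclt}. The
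Riemann sums converge by Lemma \ref{lln}(ii).

Consider first the $m$th truncated model. Put $\eta_n=H_n/\sqrt{q_n}$ where
$q_n>0$, and $\eta_n=0$ elsewhere. For a.e.\ $x$, the $\phi$-probability of
$\{q_n=0\}$ tends to zero, so $\eta_n\sqrt{q_n}\to u^*\ell\sqrt\phi$ in $L^2$.
Write $\eta_i^n=n^{-1/2}\eta_n(Z_i^n,\xl)$. By Lemma \ref{clt}(i), the
log-likelihood ratio is
\[
2\sum_i\log\big(1+\tfrac12\eta_i^n\big)
=\sum_i\eta_i^n-\tfrac14u^*\ii u+o_P(1).
\]
Both densities in $H_n$ integrate to one, so
\[
\bar\eta_n(x):=\int\eta_nq_n\,dz=-\frac1{4\sqrt n}\int H_n^2\,dz .
\]
Lemma \ref{lln}(i) gives
$n^{-1/2}\sum_i\bar\eta_n(\xl)\toP-\frac14u^*\ii u$. Now let $\psi_n$ belong to
$\bar g$, and apply Lemma \ref{clt}(ii) to
\[
\xi_n=1_{S_m}(x)\big\{\eta_n-\bar\eta_n-u^*(\psi_n-\bar\psi_n)\big\},
\qquad\xi=0 .
\]
With \eqref{centre}, this proves \eqref{expansion} on $\Omega_m$ for the
likelihood ratio of the truncated model.

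Let $f_0,f_1$ be densities of $\PP^n_{\theta_0},\PP^n_{\theta_n}$, and
$\tilde f_0,\tilde f_1$ their truncated counterparts, with respect to a common
dominating measure. By \eqref{tv},
\[
\int_{S_m^{n+1}}|f_j-\tilde f_j|\le Cne^{-n/C},\qquad j=0,1 .
\]
Markov's inequality gives $(f_j-\tilde f_j)/\tilde f_0\toP0$ on $\Omega_m$.
Since $\log(\tilde f_1/\tilde f_0)$ is tight there, it differs from
$\log(f_1/f_0)$ by $o_P(1)$. Now let $m\to\infty$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{eff}]
By \eqref{AB}, $B=-M_{\theta_0}\ii$, which is invertible. Also
$\Sigma=M_{\theta_0}\ii M_{\theta_0}^*$, so $V=\ii^{-1}$. The last assertion is
\eqref{linear}.
\end{proof}

\subsection{Proofs of Main Lemmas}\label{pflem}

We use the notation of Appendix \ref{aux}.

\begin{proof}[Proof of Lemma \ref{dens}]
We may assume that $K$ is a closed ball, with centre $\theta_0$ in (iii). Given
$X_0=x$, the process $\sqrt n\,(X_{t/n}-x)$ has the coefficients
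\[
\gamma_n^{x,\theta}=\big(n^{-1/2}a(x+\cdot/\sqrt n),\;
c(x+\cdot/\sqrt n;\theta)\big).
\]
The map $\theta\mapsto c(\cdot;\theta)$ is Lipschitz on $K$ for the uniform
norm. So, if $d\geq3$, a finite net in $K$ yields a common VMO modulus. Hence
all these pairs belong to one class $\kk$, and $q_n=Q(\gamma_n^{x,\theta})$.
Translation is continuous for local convergence in measure. By Proposition
\ref{kernel}(ii), $x\mapsto q_n\in E$ is therefore continuous, and a jointly
Borel version exists.

The difference quotients of $\gamma_n^{x,\theta}$ in $\theta_j$ converge
boundedly and pointwise. By Proposition \ref{kernel}(i) and (ii),
\[
\partial_{\theta_j}q_n
=Q'(\gamma_n^{x,\theta})\,\partial_{\theta_j}\gamma_n^{x,\theta},
\]
and this derivative is bounded in $E$ and continuous in $\theta$.

The map $J(x)=(a(x),c(x;\cdot),\partial_\theta c(x;\cdot))$ is bounded and Borel,
with values in a separable Banach space of continuous functions on $K$. By
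Lebesgue's differentiation theorem, a.e.\ $x$ satisfies
\[
\int_{|z|\le R}\|J(x+z/\sqrt n)-J(x)\|\,dz\to0\qquad\text{for all }R .
\]
Fix such an $x$. For any sequence $\vartheta_n\to\theta$ in $K$,
\[
\gamma_n^{x,\vartheta_n}\rightsquigarrow(0,c(x;\theta)),\qquad
\partial_{\theta_j}\gamma_n^{x,\vartheta_n}\rightsquigarrow
(0,\partial_{\theta_j}c(x;\theta)).
\]
For a constant pair, $Q$ is the normal density with that mean and covariance
matrix. So (i) follows from Proposition \ref{kernel}(ii). Part (ii) follows in
the same way by expanding in the direction $(a(x+\cdot/\sqrt n),0)$, which
converges to the constant pair $(a(x),0)$.

For (iii), put $h_n=\sqrt n\,(\gamma_n^{x,\theta_n}-\gamma_n^{x,\theta_0})$.
These pairs are bounded uniformly in $x$. By Proposition \ref{kernel}(iii),
$\|H_n^2\|_E\le C$ for all $x$ and large $n$. At a point $x$ as above,
$h_n\rightsquigarrow(0,\sum_ju_j\partial_{\theta_j}c(x;\theta_0))$. Hence
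\[
H_n=\frac{2\sqrt n\,\big(q_n(\theta_n)-q_n(\theta_0)\big)}
{\sqrt{q_n(\theta_n)}+\sqrt{q_n(\theta_0)}}\longrightarrow u^*\ell\sqrt\phi
\]
locally in measure. By \eqref{holder} and Vitali's theorem, the convergence
holds in $L^2$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lln}]
(i) For $t\le1$, the conditional density of $(X_t-X_0)/\sqrt t$ given $X_0$ is
bounded in $E$, by scaling and Proposition \ref{kernel}. Since $p\ge d$, it
follows that
\[
\EE|f(X_t)|\le Ct^{-d/(2p)}\|f\|_p\le Ct^{-1/2}\|f\|_p .
\]
The paths are bounded, so we may assume that $f_n$ and $f$ vanish outside a
fixed ball. Then $\|f_n-f\|_p\to0$. For $\tilde f$ continuous with compact
support,
\[
\limsup_n\EE\,\frac1n\sum_{i=1}^n|f_n-\tilde f|(\xl)
+\EE\int_0^1|f-\tilde f|(X_s)\,ds\le C\|f-\tilde f\|_p ,
\]
because the term $i=1$ is $O(1/n)$. The Riemann sums of $\tilde f(X_s)$ converge
along every path, and $\|f-\tilde f\|_p$ can be made arbitrarily small.

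(ii) It suffices to work in the $m$th truncated model, with $F_n$ and $F$
multiplied by $1_{S_m}(x)$. Suppose first that they do not depend on $\theta$.
The average differs from $n^{-1}\sum_if_n(\xl)$, where $f_n=\int F_nq_n\,dz$, by
a martingale of variance $O(1/n)$. By Lemma \ref{dens}(i), $f_n$ is bounded and
tends a.e.\ to $\int F\phi\,dz$. So (i) applies.

In general, apply this case to $\sup_K|F_n-F|$, to $F(\theta)$ for $\theta$ in
a finite $\delta$-net of $K$, and to
\[
F^\delta=\sup\{|F(\theta)-F(\theta')|:\theta,\theta'\in K,\
|\theta-\theta'|\le\delta\}.
\]
The supremum in (ii) is then at most $2\Gamma(F^\delta)+o_P(1)$. By dominated
convergence, $\Gamma(F^\delta)\to0$ as $\delta\to0$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{clt}]
Write $\EE_{i-1}$ for conditional expectation given $\mathcal F_{t_{i-1}^n}$.
By Lemma \ref{lln}(i),
\begin{equation}\label{condvar}
\sum_{i\le nt}\EE_{i-1}\,\xi_i^n(\xi_i^n)^*
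\toP\int_0^t\!\!\int(\xi\xi^*\phi)(z,X_s)\,dz\,ds .
\end{equation}
For a.e.\ $x$, the set $\{z:|\xi_n|>\varepsilon\sqrt n\}$ has $q_n$-probability
tending to zero, and hence $\phi$-probability tending to zero. Since
$|\xi_n|^2q_n\to|\xi|^2\phi$ in $L^1$, the integral of $|\xi_n|^2q_n$ over this
set tends to zero. Lemma \ref{lln}(i) and bounded convergence give
\begin{equation}\label{lind}
\sum_i\EE\,|\xi_i^n|^2\,1\{|\xi_i^n|>\varepsilon\}\to0 .
\end{equation}
Thus $\max_i|\xi_i^n|\toP0$. The compensated sum of the variables
$|\xi_i^n|^21\{|\xi_i^n|\le\varepsilon\}$ has variance at most
$C\varepsilon^2$. With \eqref{condvar} and \eqref{lind}, this proves (i).

For (ii), let $M_t=X_t-X_0-\int_0^ta(X_s)\,ds$. Its increments are
$n^{-1/2}Z_i^n+O(1/n)$, and $z\sqrt{q_n}\to z\sqrt\phi$ in $L^2$ for a.e.\ $x$.
Therefore
\[
\sum_{i\le nt}\EE_{i-1}\,\xi_i^n(M_{t_i^n}-M_{t_{i-1}^n})^*
\toP\int_0^t\!\!\int(\xi z^*\phi)(z,X_s)\,dz\,ds=0 .
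\]
The martingale problem has a unique solution, so every bounded martingale
orthogonal to $M$ is constant in time \citep[Theorem III.4.29]{JSh}. Thus
$(\xi_i^n)$ is a martingale difference array that satisfies \eqref{condvar} and
the Lindeberg condition. Its conditional covariations with $M$, and with all
bounded martingales orthogonal to $M$, tend to zero. These are the hypotheses
of Theorem IX.7.28 of \citet{JSh}, which gives stable convergence to a
conditionally centred Gaussian limit with covariance \eqref{condvar}.
\end{proof}

\subsection{Proof of Theorem \ref{counter}}\label{pfcounter}

For $s',s''\in(0,\infty)^3$, $j\in\{1,2,3\}$ and $\pi\in(0,1)$, define
\[
\lam_{j,\pi}(s',s'')=\pi\,\frac{s'}{s'_j}+(1-\pi)\,\frac{s''}{s''_j}.
\]
This will describe, up to a scalar factor, the effect of alternating thin
layers orthogonal to the $j$th axis. Let $\mathcal S$ be the finite set that
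consists of the following functions of $\theta\in[-1,1]$ and of all their
coordinate permutations:
\[
(e^\theta,e^{-\theta},1),\qquad(81,1,1),\qquad(9,1,41).
\]
For $\sigma\in\mathcal S$ and $h\in\RR^3$ define the $d\times d$ matrices
\[
c_\sigma(\theta)=\diag(\sigma(\theta),1,\dots,1),\qquad
H_h=\diag(h,0,\dots,0).
\]

\begin{definition}\label{attain}
A continuous function $s:[-1,1]\to(0,\infty)^3$ is \emph{attainable} if there is
a constant $C_s$ with the following property. For every bounded open
$D\subset\RR^d$ and $\varepsilon>0$, there are disjoint open sets
$D_\sigma\subset D$, $\sigma\in\mathcal S$, such that
\begin{enumerate}
\item $|D\setminus\bigcup_\sigma D_\sigma|\le\varepsilon$;
\item for each $\theta$ and each $h$ with $h^*s(\theta)=0$, there is a
$w\in C_c^\infty(D)$ with $|w|\le\varepsilon|h|$, $|\nabla^2w|\le C_s|h|$ and
\[
\tr\big[c_\sigma(\theta)(H_h+\nabla^2w)\big]=0\quad\text{on }D_\sigma ,
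\qquad\sigma\in\mathcal S .
\]
\end{enumerate}
\end{definition}

Each $\sigma\in\mathcal S$ is attainable, with $D_\sigma=D$ and $w=0$.
Attainability is preserved by permutations of the three coordinates.

\begin{lemma}\label{laminate}
If $s'$ and $s''$ are attainable, then so is $s=\lam_{j,\pi}(s',s'')$.
\end{lemma}

\begin{proof}
The $1$-periodic function equal to $1-\pi$ on $(0,\pi)$ and to $-\pi$ on
$(\pi,1)$ has mean zero. Mollify it slightly and integrate twice. This gives a
smooth periodic $\beta$ with $|\beta''|\le1$, such that $\beta''$ is locally
equal to $1-\pi$ or $-\pi$ except on a small fraction of each period. Choose
$\chi\in C_c^\infty(D)$ with values in $[0,1]$, equal to one on an open set of
nearly full measure in $D$. Put
\[
w_0(y)=\delta^2\chi(y)\beta(y_j/\delta).
\]
For small $\delta$, $w_0$ is as small as we wish and $|\nabla^2w_0|\le2$.
Moreover, there are disjoint open sets $D'$ and $D''$, filling $D$ up to a set
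of arbitrarily small measure, on which the only non-zero entry of
$\nabla^2w_0$ is the entry $(j,j)$. It equals $1-\pi$ on $D'$ and $-\pi$ on
$D''$. Apply Definition \ref{attain} to $s'$ on $D'$ and to $s''$ on $D''$,
with a small tolerance, and put $D_\sigma=D'_\sigma\cup D''_\sigma$.

Let $h^*s(\theta)=0$. Define $h'$ and $h''$ by changing only the $j$th
coordinate of $h$, so that $h'^*s'(\theta)=0$ and $h''^*s''(\theta)=0$. Then
$|h'|+|h''|\le C|h|$, with $C$ depending only on $s'$ and $s''$. Since $s_j=1$,
\[
\pi h'_j+(1-\pi)h''_j=-\sum_{l\ne j}h_ls_l(\theta)=h_j .
\]
So $H_h+(h'_j-h''_j)\nabla^2w_0$ equals $H_{h'}$ on $D'$ and $H_{h''}$ on
$D''$. Let $w'\in C_c^\infty(D')$ and $w''\in C_c^\infty(D'')$ correspond to
$h'$ and $h''$. Then $w=(h'_j-h''_j)w_0+w'+w''$ has the required properties,
and the bound on $\nabla^2w$ does not depend on $D$ or $\varepsilon$.
\end{proof}

\begin{lemma}\label{amplify}
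There are attainable functions $s^N$, $N\ge0$, and a number $\eta>0$ such that
the ratios $r_N=s_1^N/s_2^N$ have the following properties. For all $N$,
$r_N(0)=1$. For every sufficiently small $\theta>0$ there is an
$N=N(\theta)$ with
\[
C^{-1}\log(1/\theta)\le N\le C\log(1/\theta),\qquad
e^\eta\le r_N(\theta)\le e^{2\eta}.
\]
\end{lemma}

\begin{proof}
Let $T$ exchange the first two coordinates, and put
\begin{align*}
\Psi(s)&=\lam_{3,\,9/50}\Big(\lam_{1,\,1/10}\big(s,(81,1,1)\big),\,(9,1,41)\Big),\\
\Phi(s)&=\lam_{3,\,1/2}\big(\Psi(s_1,s_3,s_2),\;T\Psi(s_2,s_3,s_1)\big).
\end{align*}
Let $s^0(\theta)=(e^\theta,e^{-\theta},1)$ and $s^{N+1}=\Phi(s^N)$. These
functions are attainable by Lemma \ref{laminate}.

We linearise the maps, writing $\approx$ for equality up to second order
terms. For $s$ proportional to $(e^\alpha,e^\beta,1)$, the inner lamination in
$\Psi$ gives
\[
\big(1,\ \tfrac1{10}e^{\beta-\alpha}+\tfrac1{90},\
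\tfrac1{10}e^{-\alpha}+\tfrac1{90}\big).
\]
Divided by its third coordinate, this is
$\approx(9(1+0.9\alpha),\,1+0.9\beta,\,1)$. Hence
\[
\Psi(s)\approx\big(1.8(1+0.81\alpha),\ 0.2(1+0.81\beta),\ 1\big).
\]
For $s=(e^x,e^{-y},1)$, the two arguments of $\Psi$ in $\Phi(s)$ correspond to
$(\alpha,\beta)=(x+y,y)$ and $(\alpha,\beta)=(-x-y,-x)$. So
$\Phi(s)=(e^{x'},e^{-y'},1)$, where
\[
x'\approx0.081\,(8x+9y),\qquad y'\approx0.081\,(9x+8y).
\]
In particular $(1,1,1)$ is a fixed point, and $r_N(0)=1$. Since
$17\times0.081=1.377$, there is an $\eta>0$ such that $x,y\ge0$ and
$x+y\le\eta$ imply
\[
x',y'\ge0,\qquad1.3\,(x+y)\le x'+y'\le1.4\,(x+y).
\]
The iteration starts at $x=y=\theta$, and $\log r_N$ is the value of $x+y$ after
$N$ steps. Take the first $N$ for which it exceeds $\eta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{counter}]
For $N\ge1$, apply Definition \ref{attain} to $s^N$ on the shell
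\[
D^N=\{y:1/(N+1)<|y|<1/N\},
\]
with a tolerance $\varepsilon_N$ to be fixed shortly. Choose
$\chi_\sigma^N\in C_c^\infty(D_\sigma^N)$ with values in $[0,1]$, such that
$\sum_\sigma\chi_\sigma^N=1$ on $D^N$ except on a set of measure at most
$2\varepsilon_N$. Define
\[
c(y;\theta)=e^\theta\Big(I+\sum_{N,\sigma}\chi_\sigma^N(y)
\big(c_\sigma(\theta)-I\big)\Big).
\]
At each point at most one term of the sum is non-zero. The smoothness and the
bounds in (i) follow. At each point some diagonal entry satisfies
$\partial_\theta\log c_{jj}=1$, so $\ii(\theta)\ge1/2$. Uniqueness in law holds
for bounded, uniformly elliptic coefficients that are continuous except at one
point \citep{CEF}. This proves (i).

Let $L=\frac12\tr[c(\cdot;\theta)\nabla^2]$, and put
\[
P_x(y)=(y_1-x_1)^2-r_N(\theta)(y_2-x_2)^2 .
\]
The Hessian of $P_x$ is $H_h$ with $h=(2,-2r_N(\theta),0)$, and
$h^*s^N(\theta)=0$. Let $w$ be the corresponding function on $D^N$. Then
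$L(P_x+w)$ vanishes on $D^N$ outside a set of measure $2\varepsilon_N$. It is
bounded by a constant that depends on $N$ but not on $\varepsilon_N$. We fix
$\varepsilon_N$ so small that, for all $\theta$ and $x$,
\begin{equation}\label{corrector}
\sup|w|+\|L(P_x+w)\|_{L^d(D^N)}\le e^{-N^2}.
\end{equation}

Now let $N=N(\theta_n)$, so that $C^{-1}\log n\le N\le Cn^{1/5}$, and let
$\theta$ be $0$ or $\theta_n$. Let $\tilde D^N$ be the shell formed by the
middle third of the radii of $D^N$. For a start at $x\in\tilde D^N$, let $\tau$
be the minimum of $1/n$ and the exit time from $D^N$. It\^o's formula,
\eqref{corrector} and Krylov's estimate \eqref{krylov} give
\[
|\EE_{\theta,x}P_x(X_\tau)|\le Ce^{-N^2}=o(1/n).
\]
Also $|LP_x|\le C$, and $\PP_{\theta,x}(\tau<1/n)\le CN^4/n\to0$ by Doob's
inequality. Therefore
\begin{equation}\label{meanzero}
\sup_{x\in\tilde D^N}n\,|\EE_{\theta,x}P_x(X_{1/n})|\to0 .
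\end{equation}

Let $J_n=\{i\le n:\xl\in\tilde D^N\}$. The expected time for $|X|$ to reach
$1/N$ is at most $CN^{-2}$. So, with probability tending to one, the path
crosses $\tilde D^N$ before time $1/2$ and oscillates by at most $n^{-9/20}$ on
each sampling interval. The width of $\tilde D^N$ is at least
$C^{-1}n^{-2/5}$. Hence the cardinality $|J_n|$ tends to infinity in
probability.

If $\zeta_i$ are martingale differences with bounded conditional variances,
then
\begin{equation}\label{randomlln}
\sum_{i\in J_n}\zeta_i=o_P(|J_n|).
\end{equation}
Indeed, the event $\{i\in J_n\}$ is predictable. By Doob's inequality, the
partial sums over the first $2^j$ selected indices exceed $\varepsilon2^j$ in
absolute value with probability at most $C\varepsilon^{-2}2^{-j}$. These bounds
are summable in $j$, which gives \eqref{randomlln}.

Let $Z_{i,1}^n$ and $Z_{i,2}^n$ be the first two coordinates of $Z_i^n$. For
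$i\in J_n$, the conditional mean of
$(Z_{i,1}^n)^2-r_N(\theta)(Z_{i,2}^n)^2$ is uniformly $o(1)$ by
\eqref{meanzero}. The conditional mean of $(Z_{i,2}^n)^2$ is at least $1/C$. By
\eqref{randomlln},
\[
T_n:=\frac{\sum_{i\in J_n}(Z_{i,1}^n)^2}{\sum_{i\in J_n}(Z_{i,2}^n)^2}
=r_N(\theta)+o_P(1)\qquad\text{under }\PP_\theta .
\]
Since $r_N(0)=1$ and $r_N(\theta_n)\ge e^\eta$, the sets
$R_n=\{T_n>e^{\eta/2}\}$ satisfy (ii).
\end{proof}

\appendix
\section{Auxiliary Results}\label{aux}

We use three facts from \citet[Chapter 2]{Krylov80} about bounded Borel
coefficients with a uniformly elliptic diffusion matrix. A weak solution $Y$
exists from every starting point. It\^o's formula holds for functions in
$W^{2,d}_{\rm loc}$. If $\tau$ is at most the exit time from an open set $D$ of
diameter at most $2$, then
\begin{equation}\label{krylov}
\EE\int_0^\tau|f(Y_s)|\,ds\le C\|f\|_{L^d(D)},
\end{equation}
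where $C$ depends only on $d$, the bounds and the ellipticity constant.

Fix $\Lambda\ge1$ and a non-decreasing function $\omega$ with $\omega(0+)=0$.
Let $\cc$ be the set of symmetric Borel matrix functions $c$ on $\RR^d$ such
that $\Lambda^{-1}I\le c\le\Lambda I$ and, if $d\ge3$, $\omega_c\le\omega$.
This set is convex and contains $I$. It is preserved by
$c\mapsto c(x+\sqrt t\,\cdot)$ for $0<t\le1$. Let $\kk$ be the set of pairs
$\gamma=(a,c)$ with $a$ Borel, $|a|\le\Lambda$ and $c\in\cc$. For any bounded
Borel pair $\gamma=(a,c)$ of a real vector and a real symmetric matrix, put
\[
L_\gamma=a^*\nabla+\tfrac12\tr(c\nabla^2),\qquad\|\gamma\|=\sup(|a|+|c|).
\]
We write $\gamma_n\rightsquigarrow\gamma$ if $\sup_n\|\gamma_n\|<\infty$ and
$\gamma_n\to\gamma$ locally in measure. Constants in this appendix depend only
on $d$, $\Lambda$ and $\omega$, and function spaces are complex. Recall that
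$p=\max(2,d)$.

For $c\in\cc$ and $L=L_{(0,c)}$ we have the elliptic estimate
\begin{equation}\label{cz}
\|u\|_{W^{2,p}}\le C\big(\|Lu\|_p+\|u\|_p\big),\qquad u\in W^{2,p}(\RR^d).
\end{equation}
For $d\ge3$ this is the estimate for VMO coefficients of \citet{CFL}; see
\citet[Chapter 6]{Krylov08} for the whole space. For $d=1$ it is immediate. For
$d=2$ it is the classical Bernstein--Talenti estimate \citep{Talenti}, whose
proof is short. For real $u\in C_c^\infty$ and $H=\nabla^2u$, with the
Frobenius norm,
\[
\frac{(\tr cH)^2}{\det c}=\frac{|c^{1/2}Hc^{1/2}|^2}{\det c}+2\det H,
\qquad\int\det H=0 .
\]
Integration gives $\|H\|_2\le C\|Lu\|_2$, and the gradient is controlled by
interpolation. Assumption \ref{assX}(iii) is needed only for \eqref{cz}.

The next lemma is classical for uniformly continuous coefficients
\citep[Section 3.1]{Lunardi}; see also \citet{AS}. We derive it from
\eqref{cz}, so that the measurable case is covered too.

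\begin{lemma}\label{resolvent}
Let $c\in\cc$, $L=L_{(0,c)}$, $\re\lambda\ge0$ and $|\lambda|\ge1$. Then
$\lambda-L:W^{2,p}\to L^p$ is bijective, and
\[
|\lambda|\,\|u\|_p+|\lambda|^{1/2}\|\nabla u\|_p+\|\nabla^2u\|_p
\le C\|(\lambda-L)u\|_p .
\]
\end{lemma}

\begin{proof}
By scaling and density it suffices to prove the inequality for $|\lambda|=1$
and $u\in C_c^\infty$. Put $f=(\lambda-L)u$. Let $[f]$ be the supremum of the
$L^p$ norms of $f$ over unit balls, and
$[u]_2=[u]+[\nabla u]+[\nabla^2u]$. Apply \eqref{cz} to $u$ times translates of
a cut-off function, and absorb the gradient term by interpolation. This gives
\begin{equation}\label{uloc}
[u]_2\le C\big([f]+\|u\|_\infty\big).
\end{equation}

We claim that $\|u\|_\infty\le C[f]$. We may assume that
$u(x_0)=\|u\|_\infty=1$ and $[f]\le1$. By compactness, there is a $\beta<1$ with
$\re e^{-\lambda}\le\beta$ for all $\lambda$ under consideration. By
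\eqref{uloc} and Sobolev's embedding, there is a constant
$\varepsilon\in(0,1)$ such that
\[
|u(y)-1|\le(1-\beta)/2\qquad\text{for }|y-x_0|\le\varepsilon .
\]
Let $Y$ be a weak solution for $L$ started at $x_0$. Let $\tau$ be the minimum
of $1$ and the first time at which $|Y-x_0|=\varepsilon$. The function
$v=\varepsilon^2-|y-x_0|^2$ satisfies, on the ball where $v\geq0$,
\[
L(v^2)\ge4\Lambda^{-1}(\varepsilon^2-v)-2d\Lambda v\ge-\kappa v^2
\]
for a large constant $\kappa$. So
$\varepsilon^4\le\EE\,e^{\kappa\tau}v^2(Y_\tau)
\le e^\kappa\varepsilon^4\,\PP(\tau=1)$, that is,
$\PP(\tau=1)\ge e^{-\kappa}$. By It\^o's formula,
\[
1=\EE\,\re\big(e^{-\lambda\tau}u(Y_\tau)\big)
+\re\,\EE\int_0^\tau e^{-\lambda s}f(Y_s)\,ds .
\]
The variable in the first expectation is at most $1$, and at most $(1+\beta)/2$
when $\tau=1$. The second term is at most $C[f]$ by \eqref{krylov}. Hence
$C[f]\ge e^{-\kappa}(1-\beta)/2$, which proves the claim. With \eqref{uloc} we
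obtain
\[
[u]_2\le C\,[(\lambda-L)u].
\]

Apply this inequality to $\rho_xu$, where $\rho_x=\rho(\cdot-x)^{-\delta}$ and
$0<\delta<1$. The operator $\rho_xL\rho_x^{-1}-L$ is of first order with
coefficients $O(\delta)$. For a small constant $\delta$ its contribution can be
absorbed, so
\[
|u(x)|\le C[\rho_xu]_2\le C[\rho_xf]\le C\|\rho_xf\|_p .
\]
Take $p$th powers and integrate in $x$ to get $\|u\|_p\le C\|f\|_p$. The
inequality now follows from \eqref{cz}. The operator $\lambda-L$ is bijective
when $c=I$. Since $\cc$ is convex, the method of continuity gives bijectivity
in general.
\end{proof}

\begin{proposition}\label{kernel}
There are constants $r,C>0$ such that the following holds for $\gamma\in\kk$ and
all pairs $h$ with $\|h\|\le r$.
\begin{enumerate}
\item The martingale problem for $L_{\gamma+h}$ is well posed. The solution
started at $0$ has a density $Q(\gamma+h)$ at time $1$, and
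$\|Q(\gamma+h)\|_E\le C$. There is a linear map $Q'(\gamma)$ from bounded pairs
to $E$, of norm at most $C$, with
\[
\|Q(\gamma+h)-Q(\gamma)-Q'(\gamma)h\|_E\le C\|h\|^2 .
\]
\item If $\gamma_n\in\kk$, $\gamma_n\rightsquigarrow\gamma$ and
$h_n\rightsquigarrow h_\infty$, then $Q(\gamma_n)\to Q(\gamma)$ and
$Q'(\gamma_n)h_n\to Q'(\gamma)h_\infty$ in $E$.
\item $\displaystyle
\Big\|\big(\sqrt{Q(\gamma+h)}-\sqrt{Q(\gamma)}\big)^2\Big\|_E\le C\|h\|^2$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Let $\mathcal L=\rho L^p$ and $\mathcal W=\rho W^{2,p}$, normed by the
norms of $f/\rho$. Then $E$ is the dual of $\mathcal L$. Functions in
$\mathcal W$ are continuous and satisfy $|u|\le C\|u\|_{\mathcal W}\,\rho$. In
particular, evaluation at the origin is a bounded functional $\delta_0$ on
$\mathcal W$.

For $\gamma=(a,c)$, the operator $\rho^{-1}L_\gamma\rho-L_{(0,c)}$ is of first
order with bounded coefficients. By Lemma \ref{resolvent}, its composition with
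$(\lambda-L_{(0,c)})^{-1}$ has norm $O(|\lambda|^{-1/2})$ on $L^p$. So there is a
constant $\lambda_0\geq1$ such that $R_\lambda=(\lambda-L_\gamma)^{-1}$ exists
for $\re\lambda\ge\lambda_0$, with
\begin{equation}\label{Rbound}
|\lambda|\,\|R_\lambda\|_{\mathcal L\to\mathcal L}
+\|R_\lambda\|_{\mathcal L\to\mathcal W}\le C .
\end{equation}
Neumann series around the points of the line $\re\lambda=\lambda_0$ extend
\eqref{Rbound} to a closed sector $|\arg(\lambda-\lambda_0)|\le\vartheta$, with a
constant $\vartheta\in(\pi/2,\pi)$. Let $\Upsilon$ be its boundary, oriented
upwards.

We have $\|L_hR_\lambda\|_{\mathcal L\to\mathcal L}\le C_0\|h\|$. Choose
$r\le1/(2C_0)$ so small that $\gamma+h$ is uniformly elliptic. On the sector,
\[
(\lambda-L_{\gamma+h})^{-1}=\sum_{j\ge0}R_\lambda(L_hR_\lambda)^j ,
\]
and this resolvent also satisfies \eqref{Rbound}. Hence $L_{\gamma+h}$, with
domain $\mathcal W$, generates a strongly continuous analytic semigroup
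$(P_t)$ on $\mathcal L$, given by the contour integral of $e^{\lambda t}$ times
the resolvent \citep[Chapter 2]{Lunardi}. Therefore
\begin{equation}\label{series}
\delta_0P_1=\sum_{j\ge0}Q_j,\qquad
Q_j=\frac1{2\pi\mathrm i}\int_\Upsilon
e^\lambda\,\delta_0R_\lambda(L_hR_\lambda)^j\,d\lambda\in E .
\end{equation}
Here $\|Q_j\|_E\le C(C_0\|h\|)^j$, and $Q_j$ is homogeneous of degree $j$ in
$h$.

Let $Y$ be any weak solution for $\gamma+h$ started at $0$. Take
$f\in C_c^\infty$, a large real $\lambda$, and
$u=(\lambda-L_{\gamma+h})^{-1}f$. We have $|u|\le C_f\rho$ and
$\EE\sup_{s\le t}\rho(Y_s)\le Ce^{Ct}$. It\^o's formula, localised to balls,
therefore gives
\[
\int_0^\infty e^{-\lambda t}\,\EE f(Y_t)\,dt=u(0)
=\int_0^\infty e^{-\lambda t}\,(P_tf)(0)\,dt .
\]
The second equality holds because $f\in\mathcal W$, so that $t\mapsto P_tf$ is
continuous and exponentially bounded in $\mathcal W$. By uniqueness of Laplace
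transforms, $\EE f(Y_t)=(P_tf)(0)$ for all $t$. The class $\kk$ is translation
invariant, so the one-dimensional marginals are determined for every starting
point. This implies well-posedness \citep[Section 6.2]{SV}. It also shows that
\eqref{series} is the density $Q(\gamma+h)$. Part (i) follows with
$Q'(\gamma)h=Q_1$.

(ii) Regard $q\in E$ as a functional on $\mathcal L$. By dominated convergence,
\begin{equation}\label{strong}
\|qL_{h_n}-qL_{h_\infty}\|_{\mathcal W^*}
\le C\,\big\|\,|h_n-h_\infty|\,q\,\big\|_E\to0 .
\end{equation}
The same holds for $\gamma_n-\gamma$. Let $R^n_\lambda$ be the resolvent for
$\gamma_n$. For $\nu\in\mathcal W^*$, the resolvent identity and
\eqref{Rbound} then give
\begin{equation}\label{strong2}
\nu R^n_\lambda-\nu R_\lambda
=(\nu R_\lambda)L_{\gamma_n-\gamma}R^n_\lambda\to0\quad\text{in }E .
\end{equation}
All the operators are uniformly bounded. So \eqref{strong} and \eqref{strong2}
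imply that, in $E$,
\[
\delta_0R^n_\lambda\to\delta_0R_\lambda,\qquad
\delta_0R^n_\lambda L_{h_n}R^n_\lambda\to
\delta_0R_\lambda L_{h_\infty}R_\lambda .
\]
Dominated convergence on $\Upsilon$ proves (ii).

(iii) Let $h\ne0$, and let $Q_j$ now denote the terms of \eqref{series} for
$\tilde h=rh/\|h\|$. Then $Q(\gamma+s\tilde h)=\sum_js^jQ_j$ for $s\in[-1,1]$.
In particular the $Q_j$ are real. The function $M=\sum_j|Q_j|$ satisfies
$\|M\|_E\le C$. Densities are non-negative. Hence, for a.e.\ $z$,
\[
Q_0+sQ_1+s^2M\ge0
\]
for all rational $s\in[-1,1]$, and so for all $s\in[-1,1]$. Where $M>0$, take
$s=-Q_1/(2M)$. This gives $Q_1^2\le4Q_0M$, and consequently
\[
|Q(\gamma+s\tilde h)-Q_0|\le2|s|\sqrt{Q_0M}+s^2M .
\]
If $Q_0>s^2M$, use $|\sqrt y-\sqrt{Q_0}|\le|y-Q_0|/\sqrt{Q_0}$. Otherwise use
$|\sqrt y-\sqrt{Q_0}|^2\le|y-Q_0|$. In both cases
\[
\Big(\sqrt{Q(\gamma+s\tilde h)}-\sqrt{Q_0}\Big)^2\le9s^2M .
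\]
Taking $s=\|h\|/r$ completes the proof.
\end{proof}

\end{document}
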